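\documentclass[12pt]{article}
\usepackage[vmargin=1.18in,hmargin=1.1in]{geometry}
\usepackage{amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\mH}{\mathcal H}
\newcommand{\law}{\mathcal L}
\newcommand{\ii}{\mathrm i}
\newcommand{\KSD}{\mathrm{KSD}}
\newcommand{\convp}{\overset{p}{\to}}
\newcommand{\convd}{\overset{d}{\to}}

\title{A short proof of bootstrap consistency for kernelized Stein tests through Gaussian projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
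The kernelized Stein discrepancy can test a parametric family whose normalizing constants are unknown. Huang and Niu calibrate such a test by an influence-adjusted wild bootstrap. Their main theorem identifies the conditional limit of the bootstrap statistic, whether or not the model is correct. We give a short proof of this theorem under its original assumptions. The proof projects the Stein features on a single independent Gaussian direction. The weighted chi-squared limit then appears as the conditional variance of one projected feature, and the strong law for real random variables gives convergence of Laplace transforms. The argument needs no spectral truncation, no tightness bound, no estimate of the covariance operator and no Hilbert-space or martingale limit theorem. The same projection also yields the null distribution, the consistency of the parametric bootstrap and the local power.
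\end{abstract}

{\small\noindent\textbf{Keywords:} Gaussian projection, Goodness-of-fit test, Kernelized Stein discrepancy, Laplace transform, Wild bootstrap.\par}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent draws from a law $\law$ on $\X\subseteq\R^d$, and let $\{\law_\theta:\theta\in\Theta\}$ be a model with $\Theta\subseteq\R^k$. The composite goodness-of-fit problem is to decide between
\[
H_0:\law=\law_\theta\text{ for some }\theta\in\Theta
\qquad\text{and}\qquad
H_1:\law\ne\law_\theta\text{ for all }\theta\in\Theta.
\]
When the model densities are known only up to a constant, a convenient statistic is the kernelized Stein discrepancy (KSD) between the sample and the fitted model. \citet{huang2025} call the resulting procedure the semiparametric KSD (SKSD) test, and they calibrate it by a wild bootstrap that fits the model only once.

This calibration rests on their Theorem~3, which we call the \emph{main theorem}. It says that, given the data, the scaled bootstrap statistic converges in law to $\sum_u\lambda_uZ_u^2$. Here the $Z_u$ are independent standard normal variables, and the $\lambda_u$ are the covariance eigenvalues of an influence-adjusted feature. Our aim is to prove this theorem by elementary means.

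\subsection{Obstacles in infinite dimension and a projection-based solution}

The bootstrap statistic is the squared norm of a weighted sum of Hilbert-space features. Two aspects of this sum account for the work in existing proofs.

\paragraph{Infinitely many coordinates.}
A normal limit for each coordinate does not determine the limit of the norm. The usual remedy is to prove a joint limit for $m$ coordinates, bound the remaining ones, and exchange the limits in $m$ and $n$.

\paragraph{Fitted features and conditioning.}
The features depend on the whole sample, and the limit must hold conditionally on that sample. \citet{huang2025} prove that the covariance operator of the fitted features converges in trace norm, and they verify a Lindeberg condition for these features. They then apply a stable martingale central limit theorem \citep{hausler2015} and a functional limit theorem \citep{fernandez2024}. A second pass, with two bootstrap replicates, gives the conditional law.

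\paragraph{Solution with one random direction.}
Let $Y$ be the centered feature, with covariance eigenpairs $(\lambda_u,e_u)$, and put $g(y)=\sum_uZ_u\langle y,e_u\rangle$. Averaging over $Z=(Z_u)$ and over $Y$ gives, respectively,
\[
\E\,e^{\ii\tau g(y)}=e^{-\tau^2\|y\|^2/2}
\qquad\text{and}\qquad
\E[g(Y)^2\mid Z]=\sum_u\lambda_uZ_u^2 .
\]
The first identity turns the Laplace transform of a squared norm into the characteristic function of a \emph{real} sum. The second says that the variance of the summands \emph{is the desired limit variable}. Both are exact, so there is no truncation error to control.

\subsection{Our contributions}

We number the theorems as in \citet{huang2025}. The statements are theirs, and none of their results is used in our proofs.
\begin{enumerate}
\item \textbf{A short proof of the main theorem:} We prove Theorem~\ref{thm:main} for null and alternative laws, for every asymptotically linear estimator, and for every multiplier law with mean zero and variance one. No moment condition is added. The complete argument is in Appendices~\ref{app:prelim} and~\ref{app:main}.
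\item \textbf{One tool for the remaining limit theory:} The same projection gives the null and local limits of the observed statistic, without the Hilbert-space central limit theorem or Le Cam's lemmas. A coupling then reduces the parametric bootstrap to the null limit.
\end{enumerate}

\subsection{Related work}

\paragraph{Kernel Stein tests.}
KSD tests of a simple null are due to \citet{liu2016} and \citet{chwialkowski2016}. \citet{kalinke2026} study their Rademacher bootstrap on general domains. Composite nulls are treated by \citet{key2025}, \citet{bruck2025} and \citet{huang2025}. Multipliers were combined with estimated influence functions in earlier goodness-of-fit tests, for example by \citet{kojadinovic2012}.

\paragraph{Proofs of multiplier bootstrap limits.}
For known features, limits of this kind are classical \citep{dehling1994}. \citet{fernandez2024} give a streamlined version of the truncation argument for kernel tests. The closest recent argument with fitted features that we know is that of \citet[Theorem~S1]{morikawa2026}, for a different kernel statistic. They replace the estimated features by exact ones and then apply a conditional multiplier central limit theorem to finite-dimensional projections. We make the same replacement, but we treat the exact features differently.

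One can also shorten the proof by citation. The conditional multiplier theorem for Donsker classes \citep[Theorem~2.9.6]{vaart1996} is one option, although it asks for slightly more than two moments of the multipliers. Another is to combine the Hilbert-space central limit theorem with the two-replicate criterion of \citet{bucher2019}. In both cases the passage to infinite dimension takes place inside the cited theorem.

\paragraph{Origins of the tools.}
The first identity above is the Hubbard--Stratonovich transformation \citep{hubbard1959}. It is familiar from proofs of the Minlos--Sazonov theorem and from the literature on normal approximation over balls in Hilbert space; see \citet{yurinskii1983} and \citet{nagaev1986} for that subject. Our contribution is to pair it with the second identity to obtain the conditional bootstrap limit, an argument we have not seen elsewhere. Our bound on the fitted features condenses calculations of \citet{huang2025}, including a bound on the Taylor remainder from their proof of almost sure convergence. The coupling for the parametric bootstrap follows the Mallows-distance method of \citet{bickel1981}.

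\subsection{Organization of the paper and notation}

Section~\ref{sec:framework} sets up the test. Section~\ref{sec:bootstrap} states the main theorem and its parametric counterpart, and it compares the proofs. Section~\ref{sec:power} concerns power, and Section~\ref{sec:discussion} discusses the scope of the method. The Appendix contains the regularity conditions and the proofs.

\paragraph{Norms and averages.}
We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, and $\ii$ for the imaginary unit. For an array $a=(a_1,\ldots,a_n)$, let $\bar a=n^{-1}\sum_ja_j$ and $\|a\|_n^2=n^{-1}\sum_j\|a_j\|^2$. A function $f$ on $\X$ is identified with the array $(f(X_j))_{j\le n}$, whose mean is $\P_nf$. Finally, $X$ is a generic observation and $\F_n=\sigma(X_1,\ldots,X_n)$.

\section{The semiparametric KSD test}\label{sec:framework}

\subsection{Preliminaries: Stein features and nuisance estimators}

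Let $p_\theta$ be the density of $\law_\theta$ and let $s_\theta=\nabla_x\log p_\theta$. Let $K$ be a kernel with reproducing kernel Hilbert space $\mH$, and put $\psi(x)=K(x,\cdot)$. The Stein feature $\xi_\theta(x)\in\mH^d$ and its parameter derivative $D_\theta(x):\R^k\to\mH^d$ are
\[
\xi_\theta(x)=s_\theta(x)\psi(x)+\nabla_x\psi(x),
\qquad
D_\theta(x)a=(\nabla_\theta s_\theta(x)a)\,\psi(x).
\]
The discrepancy is $\KSD(\law_\theta,\law)=\|\E_\law\xi_\theta(X)\|$. For an estimator $\hat\theta_n$, the SKSD statistic is
\[
T_n=\|\P_n\xi_{\hat\theta_n}\|^2 .
\]

\begin{assumption}[Asymptotic linearity]\label{ass:ale}
There are $\theta_0\in\Theta$ and $I_\law:\X\to\R^k$ with $\E_\law I_\law(X)=0$ and $\E_\law\|I_\law(X)\|^2<\infty$ such that, under $\law$,
\[
\sqrt n(\hat\theta_n-\theta_0)=\sqrt n\,\P_nI_\law+o_p(1).
\]
\end{assumption}

The influence-adjusted feature is
\[
\Psi_\law(x)=\xi_{\theta_0}(x)+J_\law I_\law(x),
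\qquad J_\law=\E_\law D_{\theta_0}(X).
\]
Under the regularity conditions of Appendix~\ref{app:conditions}, $\Psi_\law(X)$ is square integrable. Its covariance operator $\Sigma_\law$ is therefore positive with finite trace. It has an orthonormal eigenbasis $(e_u)$ with summable eigenvalues $\lambda_u\ge0$. With independent standard normal variables $Z=(Z_u)$, define
\[
W_\law=\sum_u\lambda_uZ_u^2 .
\]
This variable has finite mean. When $\law=\law_{\theta_0}$ we write $\Psi_0$, $\Sigma_0$ and $W_0$.

\subsection{Limits of the observed statistic}

\begin{theorem}[Probability limit]\label{thm:limit}
Under Assumptions~\ref{ass:model} and~\ref{ass:kernel}, if $\hat\theta_n\convp\theta_0$, then $T_n\convp\KSD^2(\law_{\theta_0},\law)$.
\end{theorem}

\begin{theorem}[Null distribution]\label{thm:null}
If $\law=\law_{\theta_0}$ and Assumptions~\ref{ass:ale} and~\ref{ass:model}--\ref{ass:stein} hold, then $nT_n\convd W_0$.
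\end{theorem}

Both are proved in Appendix~\ref{app:null}. Neither is needed for the main theorem.

\section{Consistency of the bootstrap tests}\label{sec:bootstrap}

\subsection{The influence-adjusted wild bootstrap}

Let $\widehat I_j$ be an estimate of $I_\law(X_j)$ computed from the sample. The fitted features are
\[
\widehat\Psi_j=\xi_{\hat\theta_n}(X_j)+\widehat J\,\widehat I_j,
\qquad \widehat J=\P_nD_{\hat\theta_n}.
\]
Independently of the data, draw $w_1,\ldots,w_n$ i.i.d.\ from a fixed law with mean zero and variance one. The bootstrap statistic is
\[
\widetilde T_{n,\mathrm{IA}}=\Big\|\frac1n\sum_{j=1}^n(w_j-\bar w)\widehat\Psi_j\Big\|^2 .
\]
Algorithm~1 of \citet{huang2025} computes it from the Gram matrix of the $\widehat\Psi_j$.

\begin{assumption}[Accuracy of the fitted influence values]\label{ass:influence}
$\|\widehat I-I_\law\|_n\convp0$.
\end{assumption}

\begin{theorem}[Main theorem: multiplier bootstrap limit under a general law]\label{thm:main}
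Let $X_1,X_2,\ldots$ be i.i.d.\ from $\law$, which need not belong to the model. If Assumptions~\ref{ass:ale}--\ref{ass:kernel} hold and $\Sigma_\law\ne0$, then
\[
\sup_{t\in\R}\Big|\P\big[n\widetilde T_{n,\mathrm{IA}}\le t\mid\F_n\big]-\P[W_\law\le t]\Big|\convp0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}[Strength of the statement]
\citet{huang2025} state the theorem for each fixed $t$ and deduce uniformity in a corollary. Our proof does not use the Stein identity. From the expansion in Assumption~\ref{ass:ale}, it uses only the consequence $\hat\theta_n-\theta_0=o_p(n^{-1/4})$.
\end{remark}

\subsection{The parametric bootstrap}

Let $\widetilde T_{n,\mathrm{PA}}$ be the SKSD statistic of a fresh i.i.d.\ sample of size $n$ from $\law_{\hat\theta_n}$, with the parameter estimated again from that sample.

\begin{theorem}[Parametric bootstrap limit]\label{thm:pa}
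If Assumptions~\ref{ass:kernel}--\ref{ass:pa} hold and $\Sigma_0\ne0$, then
\[
\sup_{t\in\R}\Big|\P\big[n\widetilde T_{n,\mathrm{PA}}\le t\mid\F_n\big]-\P[W_0\le t]\Big|\convp0 .
\]
\end{theorem}

Fix $\alpha\in(0,1)$ and $\star\in\{\mathrm{IA},\mathrm{PA}\}$. Let $q_n^\star$ be the conditional $(1-\alpha)$-quantile of $n\widetilde T_{n,\star}$ given $\F_n$. The test $\phi^\star_{n,\alpha}$ rejects when $nT_n\ge q_n^\star$. By the \emph{conditions for $\star$} we mean those of Theorem~\ref{thm:main} for IA and those of Theorem~\ref{thm:pa} for PA.

\begin{corollary}[Asymptotic level]\label{cor:level}
Suppose that $\law=\law_{\theta_0}$ and that Assumption~\ref{ass:stein} and the conditions for $\star$ hold. Then $\P[\phi^\star_{n,\alpha}=1]\to\alpha$.
\end{corollary}

The proofs are in Appendices~\ref{app:pa} and~\ref{app:level}.

\subsection{What makes the projection proof simpler?}

Table~\ref{tab:compare} compares three routes to Theorem~\ref{thm:main}. All of them need the fitted features to be close to the exact ones in mean square. Beyond that, the projection proof consists of Lemma~\ref{lem:projection} and the characteristic-function calculation for a weighted sum of real variables. The other routes need a one-dimensional normal limit as well, and they must then lift it to infinite dimension.

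\begin{table}[!ht]
\centering\footnotesize
\begin{tabular}{llll}
\toprule
& Huang and Niu & Replace, then truncate & This paper\\
\midrule
Normal limit & stable martingale CLT & CLT in every $\R^m$ & expansion of $\log\varphi$\\
Second moments & operator, in trace norm & $m\times m$ matrices & one real average\\
Remaining coordinates & tightness bound & tail bound & not needed\\
Passage to the norm & functional limit theorem & exchange of two limits & exact identity\\
Conditional law & two replicates & direct & direct\\
\bottomrule
\end{tabular}
\caption{Ingredients of three proofs of Theorem~\ref{thm:main}. CLT stands for central limit theorem, and $\varphi$ is the characteristic function of a multiplier.}
\label{tab:compare}
\end{table}

\section{Power analysis}\label{sec:power}

\begin{theorem}[Fixed alternatives]\label{thm:fixed}
Suppose that the conditions of Theorem~\ref{thm:limit} and the conditions for $\star$ hold. If $\KSD(\law_{\theta_0},\law)>0$, then $\P[\phi^\star_{n,\alpha}=1]\to1$.
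\end{theorem}

Positivity holds under $H_1$ when the discrepancy separates distributions, as \citet{huang2025} assume. We next let the sampling law approach the model:
\begin{equation}\label{eq:local}
\frac{\mathrm d\law_n}{\mathrm d\law_{\theta_0}}\propto1+\frac r{\sqrt n},
\qquad \E_{\law_{\theta_0}}[r(X)^2]<\infty .
\end{equation}
This covers the mixtures $(1-c/\sqrt n)\law_{\theta_0}+(c/\sqrt n)\law'$ with square-integrable density ratio, by taking $r=c(\mathrm d\law'/\mathrm d\law_{\theta_0}-1)$.

\begin{theorem}[Local alternatives]\label{thm:local}
Let the conditions of Theorem~\ref{thm:null} hold for $\law_{\theta_0}$, and let $(\lambda_u,e_u)$ be the eigenpairs of $\Sigma_0$. Put $\mu=\E_{\law_{\theta_0}}[r(X)\Psi_0(X)]$ and $\mu_u=\langle\mu,e_u\rangle$. For samples from $\law_n$ in Eqn.~\eqref{eq:local},
\[
nT_n\convd W_\mu\equiv\sum_{u:\lambda_u>0}\big(\sqrt{\lambda_u}Z_u+\mu_u\big)^2 .
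\]
Suppose that the conditions of Corollary~\ref{cor:level} also hold for $\law_{\theta_0}$, and let $q$ be the $(1-\alpha)$-quantile of $W_0$. Then the power of $\phi^\star_{n,\alpha}$ tends to $\P[W_\mu\ge q]$. This limit equals $\alpha$ if $\mu=0$ and exceeds $\alpha$ otherwise.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:power}.

\section{Discussion and extensions}\label{sec:discussion}

The limit theory of the SKSD test concerns a squared norm, and one Gaussian projection determines the law of a squared norm. This is why one-dimensional arguments suffice.

\paragraph{Other features and sample spaces.}
The proof of Theorem~\ref{thm:main} uses the form of $\xi_\theta$ only through the bounds in Eqn.~\eqref{eq:taylor} and the moments stated just before them. It therefore applies to any parametrized feature in a separable Hilbert space with these properties, on any sample space.

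\paragraph{Limitations.}
Our argument gives no rate of convergence. It also addresses only the norm of the bootstrap sum, which is all that the theorem asserts. The longer routes establish weak convergence of the sum itself.

\appendix

\section{Regularity conditions}\label{app:conditions}

These are the conditions of \citet{huang2025}. Let $U\subseteq\Theta$ be an open ball centered at $\theta_0$. For $\theta\in U$, the densities $p_\theta$ are positive on $\X$ and are taken with respect to one $\sigma$-finite measure.

\begin{assumption}[Model]\label{ass:model}
(a) The map $(x,\theta)\mapsto p_\theta(x)$ has continuous mixed derivatives on $\X\times U$, up to order one in $x$ and order two in $\theta$. The envelope $H(x)=\sup_{\theta\in U}\|\nabla_\theta^2s_\theta(x)\|$ is measurable.

(b) $\E_\law\big[\|s_{\theta_0}(X)\|^2+\|\nabla_\theta s_{\theta_0}(X)\|^2+H(X)\big]<\infty$.
\end{assumption}

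\begin{assumption}[Kernel]\label{ass:kernel}
The kernel $K$ is symmetric, positive definite and free of $\theta$, and $\mH$ is separable. It has continuous mixed derivatives up to order one in each argument. Both $K(x,x)$ and $\sum_{\ell}\partial_{x_\ell}\partial_{y_\ell}K(x,y)|_{y=x}$ are bounded by a constant $C_K$.
\end{assumption}

The two bounded quantities are $\|\psi(x)\|^2$ and $\|\nabla_x\psi(x)\|^2$ \citep[Lemma~4.34]{steinwart2008}. The next two assumptions are not needed for the main theorem. We write $\E_\theta$ for expectation under $\law_\theta$.

\begin{assumption}[Stein identity]\label{ass:stein}
For all $\theta\in U$ and $f\in\mH^d$, the function $\langle f,\xi_\theta\rangle=s_\theta^\top f+\operatorname{div}f$ has mean zero under $\law_\theta$.
\end{assumption}

\begin{assumption}[Parametric bootstrap]\label{ass:pa}
Assumption~\ref{ass:model}(a) holds, $\hat\theta_n\convp\theta_0$ under $\law$, and:
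\begin{enumerate}
\item[(a)] For each $\theta\in U$, Assumption~\ref{ass:ale} holds under $\law_\theta$ with limit $\theta$ and influence function $I_\theta$. The remainder tends to zero in probability uniformly over $\theta\in U$, and $\theta\mapsto I_\theta(x)$ is continuous for almost every $x$.
\item[(b)] $\sup_{\theta\in U}\E_\theta\big[\|s_\theta(X)\|^2+\|\nabla_\theta s_\theta(X)\|^2+H(X)\big]<\infty$.
\item[(c)] $\E_\theta\|s_\theta(X)\|^2$ and $\E_\theta\|I_\theta(X)\|^2$ are continuous at $\theta_0$.
\end{enumerate}
\end{assumption}

\section{Preliminaries on Gaussian projection and Stein features}\label{app:prelim}

\paragraph{Textbook facts.}
Besides Fubini's theorem, dominated convergence and Slutsky's lemma, we use the following facts about real random variables.
\begin{itemize}
\item \emph{Kolmogorov's theorems.} Averages of integrable i.i.d.\ variables converge almost surely to the mean. A series of independent centered variables with summable variances converges almost surely.
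\item \emph{Continuity theorem} \citep[Section~XIII.1]{feller1971}. If $A_n$ and $A$ take values in $[0,\infty)$ and $\E e^{-cA_n}\to\E e^{-cA}$ for all $c>0$, then $A_n\convd A$.
\item \emph{P\'olya's theorem.} If $A_n\convd A$ and $A$ has no atoms, the distribution functions converge uniformly.
\item \emph{Subsequence criterion.} $A_n\convp0$ if and only if every subsequence has a further subsequence that tends to zero almost surely.
\end{itemize}

\paragraph{The projection.}
From now on, $Z$ is independent of the data and the multipliers, and $\E_Z$ integrates over $Z$ alone.

\begin{lemma}[Gaussian projection]\label{lem:projection}
Let $Y$ be a centered, square-integrable random element of a separable Hilbert space, independent of $Z$. Let $(e_u)$ be an orthonormal eigenbasis of its covariance operator, with eigenvalues $\lambda_u$, and put $W=\sum_u\lambda_uZ_u^2$. For each $y$, the series $g(y)=\sum_uZ_u\langle y,e_u\rangle$ converges almost surely, and
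\begin{equation}\label{eq:hs}
e^{-\tau^2\|y\|^2/2}=\E_Z\,e^{\ii\tau g(y)}\qquad(\tau\in\R).
\end{equation}
For almost every value of $Z$, the series $g(Y)$ converges both almost surely and in $L^2$ under the law of $Y$, and
\begin{equation}\label{eq:variance}
\E[g(Y)\mid Z]=0,\qquad \E[g(Y)^2\mid Z]=W .
\end{equation}
\end{lemma}

\begin{proof}
For fixed $y$, the terms of $g(y)$ are independent centered normal variables whose variances sum to $\|y\|^2$. The series thus converges almost surely to an $N(0,\|y\|^2)$ variable, which gives Eqn.~\eqref{eq:hs}. By Fubini's theorem, $g(Y)$ converges almost surely for almost every $Z$. For fixed $Z$, the terms $Z_u\langle Y,e_u\rangle$ are centered and orthogonal in $L^2$, with squared norms $\lambda_uZ_u^2$. When $W<\infty$ the series therefore also converges in $L^2$, and Eqn.~\eqref{eq:variance} follows.
\end{proof}

For each $Z$, the points at which the series converges form a linear subspace, and $g$ is linear there.

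\paragraph{Elementary bounds.}
We drop the subscript $\law$. For $v\in\R^d$ we have $\|v\psi(x)\|\le C_K^{1/2}\|v\|$. Under Assumptions~\ref{ass:model} and~\ref{ass:kernel}, it follows that $\xi_{\theta_0}(X)$ and $D_{\theta_0}(X)$ are square integrable and that $M=C_K^{1/2}H$ is integrable. For $\eta,\theta\in U$, Taylor's theorem for the score gives, pointwise on $\X$,
\begin{equation}\label{eq:taylor}
\|D_\eta-D_\theta\|\le M\|\eta-\theta\|,
\qquad
\|\xi_\eta-\xi_\theta-D_\theta(\eta-\theta)\|\le M\|\eta-\theta\|^2 .
\end{equation}
For independent, centered, square-integrable elements $A_j$ of a Hilbert space, expanding the square gives
\begin{equation}\label{eq:pyth}
\E\Big\|\sum_jA_j\Big\|^2=\sum_j\E\|A_j\|^2 .
\end{equation}
Hence the mean of $n$ square-integrable i.i.d.\ elements is within $O_p(n^{-1/2})$ of its expectation. Apply this to $I$ and to the $k$ columns of $D_{\theta_0}$. Under Assumption~\ref{ass:ale} we obtain
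\begin{equation}\label{eq:rates}
\delta_n\equiv\|\hat\theta_n-\theta_0\|=O_p(n^{-1/2}),
\qquad
\|\P_nD_{\theta_0}-J\|=O_p(n^{-1/2}).
\end{equation}
By Markov's inequality, $\P_nM$, $\|D_{\theta_0}\|_n$ and $\|I\|_n$ are $O_p(1)$. We use Eqn.~\eqref{eq:taylor} with $\eta=\hat\theta_n$ only on the event $\hat\theta_n\in U$, whose probability tends to one.

\section{Proofs of results in Sections~\ref{sec:framework} and~\ref{sec:bootstrap}}

We begin with the main theorem, since its proof does not depend on the other results.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $\P^*$ and $\E^*$ integrate over the multipliers with the data held fixed. Put $Y_j=\Psi(X_j)-\E\Psi(X)$ and
\[
S_n^*=\frac1{\sqrt n}\sum_{j=1}^nw_jY_j,
\qquad
\widehat S_n^*=\frac1{\sqrt n}\sum_{j=1}^nw_j\big(\widehat\Psi_j-\overline{\widehat\Psi}\big).
\]
Centering the features has the same effect as centering the multipliers, so $n\widetilde T_{n,\mathrm{IA}}=\|\widehat S_n^*\|^2$.

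\paragraph{Step 1: The exact features.}
Take $g$ from Lemma~\ref{lem:projection} with $Y=Y_1$, and put $V_j=g(Y_j)$. Let $\varphi$ be the characteristic function of $w_1$. Eqn.~\eqref{eq:hs}, the linearity of $g$ and Fubini's theorem give
\begin{equation}\label{eq:product}
\E^*e^{-\tau^2\|S_n^*\|^2/2}
=\E_Z\,\E^*\exp\Big(\frac{\ii\tau}{\sqrt n}\sum_{j=1}^nw_jV_j\Big)
=\E_Z\prod_{j=1}^n\varphi\Big(\frac{\tau V_j}{\sqrt n}\Big).
\end{equation}
Given $Z$, the $V_j$ are i.i.d.\ with second moment $W$, by Eqn.~\eqref{eq:variance}. The strong law therefore gives
\[
\frac1n\sum_{j=1}^nV_j^2\to W<\infty\qquad\text{almost surely}.
\]
On this event $V_n^2/n\to0$, and hence $\max_{j\le n}V_j^2/n\to0$. Since $w_1$ has mean zero and variance one, $\log\varphi(v)=-v^2/2+o(v^2)$ as $v\to0$. On the same event, for every $\tau$,
\[
\prod_{j=1}^n\varphi\Big(\frac{\tau V_j}{\sqrt n}\Big)
=\exp\Big(-\frac{\tau^2+o(1)}{2n}\sum_{j=1}^nV_j^2\Big)\to e^{-\tau^2W/2}.
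\]
By Fubini's theorem, for almost every data sequence this event contains almost every $Z$. The products have modulus at most one, so Eqn.~\eqref{eq:product} tends to $\E e^{-\tau^2W/2}$ for every $\tau$. The continuity theorem now gives
\begin{equation}\label{eq:oracle}
\|S_n^*\|^2\convd W\quad\text{under $\P^*$, for almost every data sequence.}
\end{equation}

\paragraph{Step 2: The fitted features.}
The error $R_j=\widehat\Psi_j-\Psi(X_j)$ is
\[
R_j=(\xi_{\hat\theta_n}-\xi_{\theta_0})(X_j)+(\widehat J-J)I(X_j)+\widehat J\big(\widehat I_j-I(X_j)\big).
\]
By Eqns.~\eqref{eq:taylor} and~\eqref{eq:rates}, $\|\widehat J-J\|\le\delta_n\P_nM+\|\P_nD_{\theta_0}-J\|=o_p(1)$. Also $\|M\|_n\le\sqrt n\,\P_nM$, because $M\ge0$. Together with Assumption~\ref{ass:influence}, these bounds yield
\[
\|R\|_n\le\delta_n\|D_{\theta_0}\|_n+\sqrt n\,\delta_n^2\,\P_nM
+\|\widehat J-J\|\,\|I\|_n+\|\widehat J\|\,\|\widehat I-I\|_n=o_p(1).
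\]
Since $\widehat\Psi_j-\overline{\widehat\Psi}-Y_j=(R_j-\bar R)-\bar Y$ and $\bar Y=O_p(n^{-1/2})$, Eqn.~\eqref{eq:pyth} under $\P^*$ gives
\begin{equation}\label{eq:replace}
\E^*\|\widehat S_n^*-S_n^*\|^2=\|R-\bar R\|_n^2+\|\bar Y\|^2\le\|R\|_n^2+\|\bar Y\|^2\convp0 .
\end{equation}

\paragraph{Step 3: Conclusion.}
Every subsequence has a further subsequence along which the convergence in Eqn.~\eqref{eq:replace} is almost sure. Along it, Eqn.~\eqref{eq:oracle} and Slutsky's lemma, applied to the norms, give $\|\widehat S_n^*\|^2\convd W$ under $\P^*$ for almost every data sequence. Since $\Sigma\ne0$, one of the independent summands $\lambda_uZ_u^2$ has a density, so $W$ has no atoms. By P\'olya's theorem, the supremum in Theorem~\ref{thm:main} tends to zero almost surely along this further subsequence. The subsequence criterion completes the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:limit} and~\ref{thm:null}}\label{app:null}

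\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Here $\delta_n\convp0$, so Eqn.~\eqref{eq:taylor} gives
\[
\|\P_n\xi_{\hat\theta_n}-\P_n\xi_{\theta_0}\|\le\delta_n\|D_{\theta_0}\|_n+\delta_n^2\,\P_nM=o_p(1).
\]
By Eqn.~\eqref{eq:pyth}, $\P_n\xi_{\theta_0}\convp\E\xi_{\theta_0}(X)$. Taking squared norms proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
Eqns.~\eqref{eq:taylor} and~\eqref{eq:rates} and Assumption~\ref{ass:ale} give
\begin{align}
\sqrt n\,\P_n\xi_{\hat\theta_n}
&=\sqrt n\,\P_n\xi_{\theta_0}+(\P_nD_{\theta_0})\sqrt n(\hat\theta_n-\theta_0)+O_p(n^{-1/2})\notag\\
&=S_n+o_p(1),\qquad\text{where }S_n=\sqrt n\,\P_n\Psi_0 .\label{eq:linear}
\end{align}
By Assumptions~\ref{ass:ale} and~\ref{ass:stein}, $\Psi_0(X)$ is centered. Apply Lemma~\ref{lem:projection} to it, and put $V=g(\Psi_0(X))$. By Eqn.~\eqref{eq:variance}, for almost every $Z$,
\begin{equation}\label{eq:cf}
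\E\big[e^{\ii\tau V/\sqrt n}\mid Z\big]=1-\frac{\tau^2W_0}{2n}+o(1/n).
\end{equation}
Eqn.~\eqref{eq:hs} and bounded convergence then yield
\[
\E e^{-\tau^2\|S_n\|^2/2}=\E_Z\Big[\E\big[e^{\ii\tau V/\sqrt n}\mid Z\big]^n\Big]\to\E e^{-\tau^2W_0/2}.
\]
Thus $\|S_n\|^2\convd W_0$, and Eqn.~\eqref{eq:linear} transfers this limit to $nT_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pa}}\label{app:pa}

\begin{proof}
Given $\F_n$, the law of $n\widetilde T_{n,\mathrm{PA}}$ is the law of $nT_n$ under $\law_\theta^{\otimes n}$, evaluated at $\theta=\hat\theta_n$. By P\'olya's theorem and the subsequence criterion, it suffices to prove that $nT_n\convd W_0$ under $\law_{\theta_n}^{\otimes n}$ for every deterministic sequence $\theta_n\to\theta_0$ in $U$.

\paragraph{Step 1: Linearization.}
Put $J_n=\E_{\theta_n}D_{\theta_n}(X)$ and $\Psi_n=\xi_{\theta_n}+J_nI_{\theta_n}$. By Assumption~\ref{ass:stein}, $\Psi_n$ is centered under $\law_{\theta_n}$. The derivation of Eqn.~\eqref{eq:linear} used the expansion of the estimator, second moments of $I$ and $D$, and the first moment of $M$. By Assumption~\ref{ass:pa}, the expansion is uniform and these moments stay bounded along $\theta_n$. The same derivation at $\theta_n$ therefore gives
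\[
\sqrt n\,\P_n\xi_{\hat\theta_n}=\sqrt n\,\P_n\Psi_n+o_p(1)\qquad\text{under }\law_{\theta_n}^{\otimes n}.
\]

\paragraph{Step 2: Coupling.}
The densities converge pointwise, so $\law_{\theta_n}\to\law_{\theta_0}$ in total variation by Scheff\'e's lemma. Maximal coupling provides $X\sim\law_{\theta_0}$ and $X^{(n)}\sim\law_{\theta_n}$ with $\P[X^{(n)}\ne X]\to0$. By continuity in $\theta$, each of $s$, $\xi$, $I$ and $D$, evaluated at $(\theta_n,X^{(n)})$, converges in probability to its value at $(\theta_0,X)$.

For $s$ and $I$ the second moments converge as well, so their squared norms are uniformly integrable. The same holds for $\xi$, since $\|\xi_\theta\|^2\le2C_K(\|s_\theta\|^2+1)$. Thus $\xi$ and $I$ converge in $L^2$. The variables $D_{\theta_n}(X^{(n)})$ are bounded in $L^2$, so they converge in $L^1$, and $J_n\to\E_{\theta_0}D_{\theta_0}(X)$. Consequently
\[
\varepsilon_n\equiv\E\|\Psi_n(X^{(n)})-\Psi_0(X)\|^2\to0 .
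\]
Take $n$ independent copies $(X_j^{(n)},X_j)$ of the pair. By Eqn.~\eqref{eq:pyth}, the sums $n^{-1/2}\sum_j\Psi_n(X_j^{(n)})$ and $n^{-1/2}\sum_j\Psi_0(X_j)$ have mean squared distance $\varepsilon_n$. The squared norm of the second sum converges in law to $W_0$, by the proof of Theorem~\ref{thm:null}. So does that of the first, and Step~1 finishes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:level}}\label{app:level}

\begin{proof}
We first find the limit of the critical value, without assuming $H_0$. Let $W$ be the limit in Theorem~\ref{thm:main} or~\ref{thm:pa}, and let $F$ be its continuous distribution function. Write $W=\lambda_uZ_u^2+W'$ with $\lambda_u>0$. If $F(t)>0$, then $\P[W'\le t]>0$. Since $\lambda_uZ_u^2$ is independent of $W'$ and has a positive density on $(0,\infty)$, it follows that $F(t')>F(t)$ for all $t'>t$.

Hence there is a unique $q$ with $F(q)=1-\alpha$, and $F(q-\varepsilon)<1-\alpha<F(q+\varepsilon)$ for every $\varepsilon>0$. Convergence of the bootstrap distribution function at $q\pm\varepsilon$ gives
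\begin{equation}\label{eq:quantile}
q_n^\star\convp q .
\end{equation}
Under the hypotheses of the corollary, $W=W_0$ and Theorem~\ref{thm:null} applies. Slutsky's lemma gives $\P[nT_n\ge q_n^\star]\to\P[W_0\ge q]=\alpha$.
\end{proof}

\section{Proofs of results in Section~\ref{sec:power}}\label{app:power}

\subsection{Proof of Theorem~\ref{thm:fixed}}

\begin{proof}
Theorem~\ref{thm:limit} gives $nT_n\convp\infty$, while $q_n^\star=O_p(1)$ by Eqn.~\eqref{eq:quantile}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

\begin{proof}
Expectations over $X$ are under $\law_{\theta_0}$ unless indicated otherwise. Put $r^\circ=r-\E r(X)$. The density ratio in Eqn.~\eqref{eq:local} equals $1+c_nr^\circ/\sqrt n$, where $c_n=(1+\E r(X)/\sqrt n)^{-1}\to1$.

\paragraph{Step 1: Transfer from the null.}
The likelihood ratio of the sample has second moment $(1+c_n^2\,\E[r^\circ(X)^2]/n)^n$, which is bounded. By the Cauchy--Schwarz inequality, events whose null probability tends to zero also have vanishing probability under $\law_n^{\otimes n}$. Hence Eqn.~\eqref{eq:linear} holds under $\law_n^{\otimes n}$. So does Eqn.~\eqref{eq:quantile}, under the conditions of Corollary~\ref{cor:level}.

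\paragraph{Step 2: The shifted limit.}
Let $V=g(\Psi_0(X))$ as in Appendix~\ref{app:null}. For almost every $Z$, dominated convergence with the bound $|\tau r^\circ(X)V|$ gives
\[
\sqrt n\,\E\big[r^\circ(X)(e^{\ii\tau V/\sqrt n}-1)\mid Z\big]\to\ii\tau\,\E[r^\circ(X)V\mid Z]=\ii\tau g(\mu).
\]
The last equality integrates the series for $V$ term by term, which its $L^2$ convergence allows. With Eqn.~\eqref{eq:cf} and $\E r^\circ(X)=0$, we get
\[
\E_{\law_n}\big[e^{\ii\tau V/\sqrt n}\mid Z\big]=1+\frac{\ii\tau g(\mu)-\tau^2W_0/2+o(1)}n .
\]
Raising this to the power $n$ and using Eqn.~\eqref{eq:hs} and bounded convergence,
\[
\E_{\law_n^{\otimes n}}e^{-\tau^2\|S_n\|^2/2}\to\E_Z\,e^{\ii\tau g(\mu)-\tau^2W_0/2}.
\]
To identify the limit, let $Z'$ be an independent copy of $Z$ and put $G=\sum_u\sqrt{\lambda_u}Z_u'e_u$. Given $Z$, the variable $g(G+\mu)$ is $N(g(\mu),W_0)$. By Eqn.~\eqref{eq:hs}, the limit is therefore $\E e^{-\tau^2\|G+\mu\|^2/2}$. If $\lambda_u=0$, then $\langle\Psi_0(X),e_u\rangle=0$ almost surely, so $\mu_u=0$. Thus $\|G+\mu\|^2$ has the law of $W_\mu$, and Step~1 gives $nT_n\convd W_\mu$.

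\paragraph{Step 3: The limiting power.}
When $\Sigma_0\ne0$, the variable $W_\mu$ has no atoms, so the power tends to $\P[W_\mu\ge q]$. This equals $\alpha$ if $\mu=0$.

For $a>0$, differentiation shows that $\P[|Z_1+b|<a]$ is strictly decreasing in $|b|$. Each of the independent summands of $W_\mu$ thus stochastically dominates the corresponding summand of $W_0$. If $\mu\ne0$, choose $u$ with $\mu_u\ne0$, so that $\lambda_u>0$, and put $W'=W_0-\lambda_uZ_u^2$. Then
\[
\P[W_\mu<q]\le\P\big[(\sqrt{\lambda_u}Z_u+\mu_u)^2+W'<q\big]<\P[W_0<q]=1-\alpha .
\]
The strict inequality follows by conditioning on $W'$, because $\P[W'<q]\ge1-\alpha>0$.
\end{proof}

\end{document}
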